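\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PA}{\mathcal{P}_A}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
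\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Self-dual cones determined by their automorphisms:\\ reflections and power cones with several weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized power cone is self-dual and, in general, not homogeneous. It is, however, homogeneous along the fixed space of a reflection. We classify all self-dual cones with this property, which extends the Koecher--Vinberg theorem. Each of them is given by an explicit family of quadratic inequalities and is determined, among self-dual cones, by its automorphisms. We also classify the self-dual cones that are determined by a group whose positive definite elements commute. They form a family of power cones with several weight vectors. For this family we find all faces, the optimal exponent of every one-step facial residual function, and the Lie algebra of the automorphism group, and we decide which members are irreducible, homogeneous or perfect.
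\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\G$ be a group of invertible linear maps of a Euclidean space $\E$. Suppose that $\G$ is \emph{self-adjoint}, that is, closed under taking adjoints, and consider the problem
\begin{equation}\label{eq:inv}\tag{Inv}
\text{find a closed convex cone $\K$ with $\K=\K^*$ and $G\K=\K$ for all $G\in\G$.}
\end{equation}
We say that a solution $\K$ is \emph{determined by} $\G$ if no other solution has an interior point in common with $\K$. The condition on interior points excludes copies such as $-\K$. Symmetric cones are determined by their automorphism groups, because their interiors are single orbits.

Our starting point is the generalized power cone, which we scale so that it equals its dual:
\begin{equation}\label{eq:gpc}
\Big\{(u,x)\in\R^m\times\R^n_+ \;\Big|\; \|u\|\le\prod_{i=1}^n\big(x_i/\sqrt{\alpha_i}\big)^{\alpha_i}\Big\},\qquad \alpha_i>0,\quad \sum_{i=1}^n\alpha_i=1.
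\end{equation}
Lin, Lindstrom, Louren\c{c}o and Pong \cite{LLLP} found its optimal error bounds and used them to compute its automorphisms. They concluded that it is not homogeneous unless it is a second-order cone. Their description also shows that some homogeneity survives. The reflection $(u,x)\mapsto(-u,x)$ is an automorphism, and the automorphisms commuting with it act transitively on the interior points that it fixes. This suggests two questions. Which self-dual cones are homogeneous along a reflection in this way? And which self-dual cones can be recovered from a group of scalings and isometries, such as the one computed in \cite{LLLP}?

We answer both. The answer to the second is the following family. Let $A=(\alpha_{ij})$ be an $n\times m$ matrix whose columns $\alpha^1,\dots,\alpha^m$ lie in the unit simplex, write $t^\alpha=\prod_i t_i^{\alpha_i}$, and put
\begin{equation}\label{eq:PA}
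\PA=\Big\{(u,x)\in\R^m\times\R^n_+\;\Big|\;\sum_{j=1}^m u_j^2\,t^{\alpha^j}\le\sum_{i=1}^n x_i^2\,t_i\ \text{ for all } t\in\inte\R^n_+\Big\}.
\end{equation}
The individual inequalities in \eqref{eq:PA} do not define convex sets in general. Nevertheless, $\PA$ is a self-dual convex cone for every $A$. When all columns equal $\alpha$, it is the cone \eqref{eq:gpc}. For the two columns $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$, it is the closure of
\begin{equation}\label{eq:five}
\big\{(u,x)\in\R^2\times\inte\R^3_+ \;\big|\; \|(u_1^2/x_1,\;u_2^2/x_3)\|\le 2x_2\big\}.
\end{equation}
With the $1$-norm or the $\infty$-norm in place of the Euclidean norm, \eqref{eq:five} would give Vinberg's cone and its dual.

Earlier work on \eqref{eq:inv} is mostly about existence. Barker and Foran \cite{BF} proved that a cone contained in its dual can be enlarged to a self-dual cone. Netzer \cite{Ne} extended this to cone systems and obtained self-dual tensor products. His argument uses Zorn's lemma and gives neither a formula nor uniqueness. The closest uniqueness theorem known to us is Pisier's characterization of the self-dual operator space $OH$ \cite{Pi}, which has an operator system counterpart due to Ng and Paulsen \cite{NP}. It is the model for our uniqueness proof, and the norm of $OH$ reappears in Example~\ref{ex:list}. In another direction, cones whose automorphism groups have orbits of codimension at most one have been classified in dimension three \cite{Hi} and four \cite{VOCH}. Our results restrict neither the dimension nor the codimension of the orbits.

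Our contributions are the following.
\begin{enumerate}
\item We classify the self-dual cones that are homogeneous along a reflection, and we show that they are determined by their automorphisms (Theorem~\ref{thm:main}).
\item We prove that the cones $\PA$ are exactly the self-dual cones determined by a self-adjoint group whose positive definite elements commute (Theorem~\ref{thm:comm}). Here no reflection and no transitivity is assumed.
\item We extend the analysis of \cite{LLLP} from one weight vector to any number of them. One formula gives the optimal exponent for every exposing vector (Theorem~\ref{thm:frf}), and another gives the dimension of the automorphism group (Theorem~\ref{thm:aut}).
\end{enumerate}
We do not classify all self-dual cones that are determined by their automorphisms. For instance, Reznick's description of the $GL_2(\R)$-invariant cones of binary quartics \cite[Theorem~5.7]{Re} shows that, up to sign, exactly one of them is self-dual. That group action is covered by neither of our two classification theorems.

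Section~\ref{sec:prelim} collects the background. The classification theorems are proved in Section~\ref{sec:class}. Section~\ref{sec:eb} treats the faces and error bounds of $\PA$, and Section~\ref{sec:app} its automorphisms.

\section{Notation and preliminaries}\label{sec:prelim}
The inner product of $\E$ is fixed, and \emph{self-dual} means $\K=\K^*$ for this inner product. We write $G^\top$ for the adjoint of a linear map and $\|G\|$ for its operator norm. Positive definite maps are understood to be symmetric. A cone is \emph{proper} if it is closed, convex, pointed and has nonempty interior; self-dual cones are proper. The automorphism group of $\K$ is $\Aut(\K)$, and its Lie algebra is $\Lie\Aut(\K)$.

We use three elementary facts freely. A self-adjoint group that preserves $\C$ also preserves $\C^*$. The automorphism group of a self-dual cone is self-adjoint. If the orthogonal projection onto a subspace maps a self-dual cone into itself, then the intersection of the cone with that subspace is self-dual in the subspace.

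A Euclidean Jordan algebra $\J$ always carries an inner product for which the multiplication operators $L_a$ are symmetric. Its unit is $\e$ and its closed cone of squares is $\Omega$. For $\J=\R^n$ we have $\e=(1,\dots,1)$; we write $\e_i$ for the standard basis vectors and $\e_I=\sum_{i\in I}\e_i$. We need the following known results.
\begin{itemize}
\item[(J1)] The cone $\Omega$ is self-dual, $e^{L_a}\in\Aut(\Omega)$, and $e^{L_a}\e=\exp a$. The largest eigenvalue of $L_a$ is the largest eigenvalue $\lambda_{\max}(a)$ of $a$. Moreover, $[[L_a,L_b],L_c]=L_{[L_a,L_b]c}$. See \cite[Chapters II--IV]{FK}.
\item[(J2)] For $x,y\in\inte\Omega$ there is $a\in\J$ with $e^{L_a}x=y$. This is the scaling of Nesterov and Todd \cite{NT}. In terms of the quadratic representation $P$, one takes $a=2\log w$ with $w=P(x^{-1/2})(P(x^{1/2})y)^{1/2}$, so that $e^{L_a}=P(w)$.
\item[(J3)] (Koecher--Vinberg) A homogeneous self-dual cone $\Omega$ in a Euclidean space is the cone of squares of a Euclidean Jordan algebra structure on that space. The symmetric elements of $\Lie\Aut(\Omega)$ are the $L_a$, and the skew-symmetric ones annihilate $\e$. See \cite[Section III.3]{FK}.
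\item[(M)] (Mostow \cite{Mo}) If a linear space $\mathfrak p$ of symmetric maps satisfies $[[\mathfrak p,\mathfrak p],\mathfrak p]\subseteq\mathfrak p$, then $e^Xe^Ye^X\in\exp\mathfrak p$ for all $X,Y\in\mathfrak p$.
\end{itemize}

The following standard estimate will be used many times.
\begin{lemma}\label{lem:basic}
Let $\C$ be a proper cone, $p\in\inte\C$ and $q\in\inte\C^*$.
\begin{enumerate}
\item[(i)] There is $\delta>0$ such that $\ip{Gp}{q}\ge\delta\|G\|$ and $\|Gp\|\ge\delta\|G\|$ for all $G\in\Aut(\C)$.
\item[(ii)] A positive definite automorphism of $\C$ that fixes $p$ is the identity. A symmetric element of $\Lie\Aut(\C)$ that annihilates $p$ is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the closed balls of radius $r>0$ around $p$ and $q$ lie in $\C$ and $\C^*$, respectively. For unit vectors $h,k$,
\[
0\le\ip{G(p+rh)}{q-rk}+\ip{G(p-rh)}{q+rk}=2\ip{Gp}{q}-2r^2\ip{Gh}{k}.
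\]
Hence $\|Gp\|\|q\|\ge\ip{Gp}{q}\ge r^2\|G\|$, which gives (i). If $Gp=p$, then the powers $G^k$, $k\in\mathbb Z$, are bounded by (i). For positive definite $G$ this forces $G=I$. The last assertion follows by exponentiation.
\end{proof}

\section{Self-dual cones determined by their automorphisms}\label{sec:class}
\subsection{Existence and a criterion for uniqueness}
For a self-adjoint group $\G$, define
\[
\mathcal D(\G)=\Big\{z\in\E\;\Big|\;\inf_{G\in\G}\ip{Gz}{z}/\|G\|>0\Big\}.
\]
The existence part of the next proposition is a version for groups of \cite[Theorem~5]{BF} and \cite[Theorem~2.2]{Ne}, and its proof follows their maximality argument.

\begin{proposition}\label{prop:exist}
A point lies in the interior of some solution of \eqref{eq:inv} if and only if it lies in $\mathcal D(\G)$. A solution $\K$ is determined by $\G$ if and only if $\partial\K\cap\mathcal D(\G)=\emptyset$.
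\end{proposition}
\begin{proof}
Interior points of solutions lie in $\mathcal D(\G)$ by Lemma~\ref{lem:basic}(i). Conversely, let $z\in\mathcal D(\G)$. If $p,q$ are within distance $r$ of $z$, then $\ip{Gp}{q}\ge\ip{Gz}{z}-(2r\|z\|+r^2)\|G\|$. So every sufficiently small ball $\mathcal B$ around $z$ satisfies
\begin{equation}\label{eq:ball}
\ip{Gp}{Hq}=\ip{H^\top Gp}{q}\ge0\qquad\text{for all } p,q\in\mathcal B,\ G,H\in\G.
\end{equation}
The closed convex cone generated by $\G\mathcal B$ is therefore invariant and contained in its dual. By Zorn's lemma it lies in a closed convex cone $\C$ that is maximal with these two properties. Both $\C$ and $\C^*$ are proper and invariant, and $z\in\inte\C$.

Suppose that $\C\ne\C^*$. The connected set $\inte\C^*$ meets both $\C$ and its complement, so it contains a point $c\in\partial\C$. Since $Gc\in\C$ and $c\in\inte\C^*$, there is $\delta'>0$ with $\ip{Gc}{c}\ge\delta'\|Gc\|$ for all $G\in\G$. Lemma~\ref{lem:basic}(i), applied to $\C^*$, gives $\|Gc\|\ge\delta\|G\|$. Thus $c\in\mathcal D(\G)$. Choose a ball $\mathcal B'\subseteq\C^*$ around $c$ that satisfies \eqref{eq:ball}. The closed convex cone generated by $\C\cup\G\mathcal B'$ is invariant, contained in its dual and strictly larger than $\C$. This contradiction shows that $\C=\C^*$.

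Now let $\K$ be a solution. If $z\in\partial\K\cap\mathcal D(\G)$, then a solution with $z$ in its interior differs from $\K$ and shares interior points with it. Conversely, let $\mathcal S\ne\K$ be a solution that shares an interior point with $\K$. Then $\mathcal S\not\subseteq\K$, as both cones are self-dual. Hence $\inte\mathcal S$, which lies in $\mathcal D(\G)$, meets $\partial\K$.
\end{proof}

\subsection{Cones that are homogeneous along a reflection}
\begin{definition}\label{def:refl}
A \emph{reflection} of a self-dual cone $\K$ is an orthogonal $\sigma\in\Aut(\K)$ with $\sigma^2=I$; its fixed space may have any dimension. We say that $\K$ is \emph{homogeneous along} $\sigma$ if the automorphisms of $\K$ that commute with $\sigma$ act transitively on $\ri(\K\cap\ker(\sigma-I))$.
\end{definition}
For $\sigma=I$ this is the definition of a symmetric cone. In general, one more piece of data is needed besides a Jordan algebra.

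\begin{definition}[Weight maps]
Let $\J$ be a Euclidean Jordan algebra and $\W$ a Euclidean space. A \emph{weight map} is a linear map $\phi$ from $\J$ to the symmetric maps of $\W$ such that
\begin{itemize}
\item[(W1)] $\phi(\e)=I$, and $\phi(a)$ is positive semidefinite for all $a\in\Omega$;
\item[(W2)] $[[\phi(a),\phi(b)],\phi(c)]=\phi([L_a,L_b]c)$ for all $a,b,c\in\J$.
\end{itemize}
\end{definition}
Given $\phi$, define the maps $T_a=\phi(a)\oplus L_a$ and $\sigma=(-I)\oplus I$ of $\W\times\J$. Let $\G_\phi$ be the self-adjoint group generated by $\sigma$ and all $e^{T_a}$, and let
\begin{equation}\label{eq:Kphi}
\K_\phi=\big\{(u,x)\in\W\times\Omega\;\big|\;\ip{e^{\phi(a)}u}{u}\le\ip{e^{L_a}x}{x}\ \text{ for all } a\in\J\big\}.
\end{equation}

\begin{theorem}[A Koecher--Vinberg theorem with a reflection]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] For every weight map $\phi$, the set $\K_\phi$ is a $\G_\phi$-invariant self-dual convex cone with $(0,\e)$ in its interior, and it is the only such cone. It is determined by $\G_\phi$ and homogeneous along $\sigma$.
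\item[(ii)] Conversely, let a self-dual cone $\K$ be homogeneous along a reflection $\sigma$. Then $\K=\K_\phi$ for some Euclidean Jordan algebra structure on $\J=\ker(\sigma-I)$ and some weight map $\phi$ with $\W=\ker(\sigma+I)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): We first show that an invariant self-dual cone exists. By (J1) and (W2), the space $\{T_a\mid a\in\J\}$ satisfies the hypothesis of (M). Let $G\in\G_\phi$. Since $\sigma$ commutes with every $T_a$, repeated use of (M) gives $G^\top G=e^{T_a}$ for some $a$. As $\lambda_{\max}(a)\e-a\in\Omega$, condition (W1) shows that no eigenvalue of $\phi(a)$ exceeds $\lambda_{\max}(a)$. Therefore
\[
\|G\|^2=e^{\lambda_{\max}(a)}=\|G|_\J\|^2.
\]
Since $G|_\J\in\Aut(\Omega)$, Lemma~\ref{lem:basic}(i) for $\Omega$ shows that $(0,\e)\in\mathcal D(\G_\phi)$. By Proposition~\ref{prop:exist}, there is an invariant self-dual cone with $(0,\e)$ in its interior.

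Let $\mathcal S$ be any such cone. It contains $e^{T_a}(0,\e)=(0,\exp a)$ for all $a$, so it contains $\{0\}\times\Omega$. By duality, $\mathcal S\subseteq\W\times\Omega$. Every $z\in\mathcal S$ satisfies $\ip{\sigma e^{T_a}z}{z}\ge0$, which is the inequality in \eqref{eq:Kphi}. Thus $\mathcal S\subseteq\K_\phi$.

Next we claim that any two points $(u,x)$ and $(v,y)$ of $\K_\phi$ have nonnegative inner product. Adding $\epsilon\e$ to $x$, with $\epsilon>0$, does not decrease $\ip{e^{L_a}x}{x}$, because $e^{L_a}$ preserves $\Omega$. So we may assume that $x,y\in\inte\Omega$. By (J2), choose $a$ with $e^{L_a}x=y$. The Cauchy--Schwarz inequality and \eqref{eq:Kphi} give
\[
\ip{u}{v}^2\le\ip{e^{\phi(a)}u}{u}\,\ip{e^{-\phi(a)}v}{v}\le\ip{e^{L_a}x}{x}\,\ip{e^{-L_a}y}{y}=\ip{x}{y}^2 .
\]
Since $\ip{x}{y}\ge0$, the claim follows. (This step plays the role that Haagerup's Cauchy--Schwarz inequality plays in \cite{Pi}.) As $\mathcal S\subseteq\K_\phi$, the claim yields $\K_\phi\subseteq\mathcal S^*=\mathcal S$. Hence $\mathcal S=\K_\phi$.

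Suppose that an invariant self-dual cone $\mathcal S'$ shares an interior point $(u,x)$ with $\K_\phi$. Then $x\in\inte\Omega$, and averaging with $\sigma(u,x)$ gives $(0,x)\in\inte\mathcal S'$. By (J2), $(0,\e)\in\inte\mathcal S'$, so $\mathcal S'=\K_\phi$. Homogeneity along $\sigma$ also follows from (J2).

(ii): The orthogonal projection $(I+\sigma)/2$ onto $\J$ preserves $\K$ and $\inte\K$. Hence $\Omega:=\K\cap\J$ is self-dual in $\J$, and $\ri\Omega=\J\cap\inte\K$. Let $\mathcal H$ be the closed self-adjoint group of automorphisms of $\K$ that commute with $\sigma$, and let $\mathfrak h$ be its Lie algebra. Both preserve $\J$ and $\W$. By assumption $\Omega$ is homogeneous, so (J3) makes $\J$ a Euclidean Jordan algebra.

Transitivity gives $\mathfrak h\e=\J$. For $a\in\J$, choose $X\in\mathfrak h$ with $X\e=a$. The symmetric and skew-symmetric parts of $X$ lie in $\mathfrak h$, and the latter annihilates $\e$ by (J3). So we may take $X$ symmetric. It is then unique by Lemma~\ref{lem:basic}(ii), and $X|_\J=L_a$ by (J3). Write $X=T_a=\phi(a)\oplus L_a$.

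By uniqueness, $\phi$ is linear and $T_\e=I$. The map $[[T_a,T_b],T_c]$ is a symmetric element of $\mathfrak h$ that sends $\e$ to $[L_a,L_b]c$, so uniqueness also gives (W2). If $a\in\Omega$, then $e^{-sT_a}\e=\exp(-sa)$ is bounded for $s\ge0$. By Lemma~\ref{lem:basic}(i), so is $\|e^{-sT_a}\|$, and therefore $T_a$ is positive semidefinite. Thus $\phi$ is a weight map. Finally, $\K$ is $\G_\phi$-invariant and has $\e$ in its interior, so $\K=\K_\phi$ by (i).
\end{proof}

\begin{example}\label{ex:list}
By invariance, $\K_\phi$ is the closure of the set of points $(e^{\phi(a)}u,\exp a)$ with $(u,\e)\in\K_\phi$. In the following cases, matrix spaces carry the trace inner product.
\begin{enumerate}
\item[(a)] The choice $\W=\{0\}$ gives the symmetric cones, and $\J=\R$ gives the second-order cones.
\item[(b)] Let $\J$ be the real symmetric $r\times r$ matrices and $\phi(a)=\frac1r(\tr a)I$. Then $\K_\phi$ is given by $X\succeq0$ and $\|u\|\le\sqrt r\,(\det X)^{1/r}$.
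\item[(c)] For the same $\J$, let $\W=\R^r$ and $\phi(a)=\frac12\big(a+\frac1r(\tr a)I\big)$. The AM--GM inequality with weights $\frac1{2r}(r+1,1,\dots,1)$ shows that $\K_\phi$ is the closure of
\[
\big\{(u,X)\;\big|\;X\succ0,\ \ u^\top X^{-1}u\le 2r\,(r+1)^{-(r+1)/(2r)}(\det X)^{1/r}\big\}.
\]
\item[(d)] Let $\J$ be the complex Hermitian $r\times r$ matrices, $\W=\J^k$ and $\phi(a)=L_a\oplus\dots\oplus L_a$. Then $(U_1,\dots,U_k,I)\in\K_\phi$ if and only if $\sum_i\tr(U_iYU_iY)\le\tr Y^2$ for all $Y\succeq0$. This says that $\|\sum_iU_i\otimes\overline{U_i}\|\le1$, which is the unit ball condition for $OH$ \cite{Pi}.
\end{enumerate}
\end{example}

\begin{remark}[The reflection is needed]
Let $g(x)$ be the product in \eqref{eq:gpc} and let $m=1$. For every $b>0$, the cone given by $x\ge0$ and $-g(x)/b\le u\le b\,g(x)$ is self-dual, and it is invariant under the positive diagonal automorphisms of \eqref{eq:gpc}. So uniqueness fails if $\sigma$ is removed from the generators of $\G_\phi$. For $n=2$ and $n=3$, these asymmetric power cones appear in \cite{Hi,VOCH}.
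\end{remark}

\subsection{Power cones with several weights}
Let $A$ be as in the introduction, where $m=0$ is allowed, and let $S_j=\{i\mid\alpha_{ij}>0\}$. The map $\phi(a)=\Diag(A^\top a)$ is a weight map of $\J=\R^n$. Substituting $t_i=e^{a_i}$ in \eqref{eq:Kphi} gives $\K_\phi=\PA$. Hence $\PA$ is a self-dual convex cone, and it is invariant under $e^{T_a}$, where $T_a=\Diag(A^\top a,a)$.

The next proposition represents $\PA$ by $n$ second-order cone constraints and $m$ power cone constraints. In the squared variables it is an instance of the decomposition of nonnegative signomials with simplicial Newton polytope \cite{IW,MCW}. Self-duality gives a short proof.

\begin{proposition}\label{prop:lift}
A point $(u,x)$ lies in $\PA$ if and only if there is $\xi\in\R_+^{n\times m}$, with rows $\xi_i$, such that
\begin{equation}\label{eq:lift}
\|\xi_i\|\le x_i\quad\text{for all } i,\qquad |u_j|\le\prod_{i\in S_j}\big(\xi_{ij}/\sqrt{\alpha_{ij}}\big)^{\alpha_{ij}}\quad\text{for all } j.
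\end{equation}
We call such a matrix $\xi$ a \emph{lift} of $(u,x)$.
\end{proposition}
\begin{proof}
The set $\mathcal Q$ of points that have a lift is a convex cone. It is closed because $\xi$ is bounded in terms of $x$. By the AM--GM inequality, \eqref{eq:lift} implies $u_j^2t^{\alpha^j}\le\sum_i\xi_{ij}^2t_i$. Summing over $j$ gives $\mathcal Q\subseteq\PA$.

Let $(v,y)\in\mathcal Q^*$, so that $y\ge0$. Fix $t\in\inte\R^n_+$ and put $\rho=\sum_jv_j^2t^{\alpha^j}$. The choice
\[
u_j=-v_jt^{\alpha^j},\qquad \xi_{ij}=|v_j|\big(\alpha_{ij}t_it^{\alpha^j}\big)^{1/2},\qquad x_i=\|\xi_i\|
\]
satisfies \eqref{eq:lift}, and $\sum_ix_i^2/t_i=\rho$. Hence $\rho=-\ip{u}{v}\le\ip{x}{y}\le\rho^{1/2}(\sum_iy_i^2t_i)^{1/2}$. This shows that $\mathcal Q^*\subseteq\PA$. Taking duals gives $\PA\subseteq\mathcal Q$.
\end{proof}

We can now answer the second question from the introduction.

\begin{theorem}[Characterization of the cones $\PA$]\label{thm:comm}
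For a self-dual cone $\K$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\K$ is determined by a self-adjoint group $\G\subseteq\Aut(\K)$ whose positive definite elements commute with one another.
\item[(ii)] $\K$ is the image of some $\PA$ under a linear isometry.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\PA$, the group $\G_\phi$ is diagonal, so (ii) implies (i) by Theorem~\ref{thm:main}. Assume (i). We will construct a $\G$-invariant copy of some $\PA$ that shares an interior point with $\K$.

The logarithms of the positive definite elements of $\G$ form an additive group $\Lambda$ of commuting symmetric maps. Let $\mathfrak a=\Span\Lambda$, and let $\E=\bigoplus_\mu\E_\mu$ be the orthogonal decomposition into joint eigenspaces, indexed by finitely many linear forms $\mu$ on $\mathfrak a$. Let $\nu_1,\dots,\nu_n$ be the vertices of the convex hull of these forms.

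Every $G\in\G$ has a polar decomposition $G=Ue^X$, with $U$ orthogonal and $X=\frac12\log(G^\top G)\in\mathfrak a$. If $Y\in\Lambda$, then $Ue^YU^\top=Ge^YG^{-1}$ is a positive definite element of $\G$. So $U$ normalizes $\mathfrak a$, and $U\E_\mu=\E_{U\cdot\mu}$, where $(U\cdot\mu)(Y)=\mu(U^\top YU)$. The map $\mu\mapsto U\cdot\mu$ is linear and invertible, so it permutes the vertices $\nu_i$.

Fix $i$. The elements $Y\in\mathfrak a$ with $\nu_i(Y)>\mu(Y)$ for all $\mu\ne\nu_i$ form a nonempty open cone. This cone meets $\Lambda$, because $\Lambda$ contains a lattice of $\mathfrak a$. For $Y$ in the intersection, the automorphisms $e^{-k\nu_i(Y)}e^{kY}$ converge, as $k\to\infty$, to the orthogonal projection onto $\E_{\nu_i}$. Hence $\K_i=\K\cap\E_{\nu_i}$ is self-dual in $\E_{\nu_i}$. Let $c_i\in\K_i$ be the unit vector in the direction of the centroid of $\{z\in\K_i\mid\|z\|\le1\}$.

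If $U\cdot\nu_i=\nu_l$, then $U\K_i=G\K_i=\K_l$, since $e^X$ is a positive scalar on $\E_{\nu_i}$. Therefore $Uc_i=c_l$. So $U$ fixes the point $c=\sum_ic_i\in\K$, and
\[
\ip{Gc}{c}=\ip{e^Xc}{c}=\sum_ie^{\nu_i(X)}\ge\|e^X\|=\|G\|.
\]
Thus $c\in\mathcal D(\G)$. By (i) and Proposition~\ref{prop:exist}, $c\in\inte\K$.

For each $\mu$, let $\alpha(\mu)$ be the point of least norm among the points $\alpha$ of the unit simplex with $\sum_i\alpha_i\nu_i=\mu$. For $u$ orthogonal to all $c_i$, let $u_\mu$ be its component in $\E_\mu$. Define
\[
\mathcal S=\Big\{u+\sum_ix_ic_i\;\Big|\;u\perp c_1,\dots,c_n,\ \ x\ge0,\ \ \sum_\mu\|u_\mu\|^2t^{\alpha(\mu)}\le\sum_ix_i^2t_i\ \text{ for all } t\in\inte\R^n_+\Big\}.
\]
Complete the $c_i$ to an orthonormal basis of joint eigenvectors. In this basis, $\mathcal S$ is a cone $\PA$ and $c=(0,\e)$. Moreover, $X=T_a$ with $a_i=\nu_i(X)$, so $e^X$ preserves $\mathcal S$. Since points of least norm are unique, $\alpha(U\cdot\mu)$ arises from $\alpha(\mu)$ by the permutation that $U$ induces on the $c_i$. So $U$ preserves $\mathcal S$ as well. Hence $\mathcal S$ is a $\G$-invariant self-dual cone that shares the interior point $c$ with $\K$, and (i) gives $\K=\mathcal S$.
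\end{proof}

Columns that are vertices of the simplex can be removed. Suppose that $\alpha^j=\e_i$, and put $x'=(x_i+u_j)/\sqrt2$ and $x''=(x_i-u_j)/\sqrt2$. Both are nonnegative on $\PA$ by \eqref{eq:lift}. For $x',x''\ge0$ we have
\[
\inf\{x'^2t'+x''^2t''\mid t',t''>0,\ t't''=t_i^2\}=(x_i^2-u_j^2)\,t_i .
\]
So this isometry maps $\PA$ onto $\mathcal P_{A'}$, where $A'$ is obtained by deleting column $j$ and replacing row $i$ by two copies of half of that row. This lowers the number of vertex columns. Hence we lose no generality in assuming, for the rest of the paper, that
\begin{equation}\label{eq:supp}
|S_j|\ge2\qquad\text{for all } j.
\end{equation}

\section{Error bounds for power cones with several weights}\label{sec:eb}
\subsection{A normal form for exposing vectors}
Fix a nonzero $z=(v,y)\in\PA=\PA^*$ and let $\F=\PA\cap\{z\}^\perp$. The function
\[
f(t)=\sum_iy_i^2t_i-\sum_jv_j^2t^{\alpha^j}
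\]
is continuous, convex, positively homogeneous and nonnegative on $\R^n_+$, where $0^0=1$. Its zeros form a convex cone, which contains $\e_i$ whenever $y_i=0$. Partition $\{1,\dots,n\}$ into
\[
I_0=\{i\mid y_i=0\},\qquad I_1=\{i\mid t_i=0\text{ for every zero $t$ of $f$}\},
\]
and the set $I_{1/2}$ of the remaining indices. Let $\theta\in\{0,\frac12,1\}^n$ be the vector with $i\in I_{\theta_i}$ for all $i$, and define
\begin{equation}\label{eq:gamma}
\gamma(z)=\min\big\{\ip{\alpha^j}{\theta}\;\big|\;\ip{\alpha^j}{\theta}>0\big\},
\end{equation}
with $\gamma(z)=1$ if the set is empty. Let $M=\{j\mid v_j\ne0,\ S_j\subseteq I_{1/2}\}$. Let $z'$ be the vector that agrees with $z$ in the coordinates $j\in M$ and $i\in I_{1/2}$ and is zero elsewhere.

\begin{lemma}\label{lem:normal}
If $v_j\ne0$, then $S_j\subseteq I_{1/2}$ or $S_j\subseteq I_1$. There is $\delta>0$ such that
\begin{equation}\label{eq:split}
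\ip{q}{z}\ge\ip{q}{z'}+\delta\sum_{i\in I_1}x_i\qquad\text{for all } q=(u,x)\in\PA.
\end{equation}
After replacing $z$ by a suitable $e^{T_a}z$, which changes neither $\theta$ nor $M$, we also have
\begin{equation}\label{eq:bal}
y_i^2=\sum_{j\in M}\alpha_{ij}v_j^2\qquad\text{for all } i\in I_{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Choose a zero $t^*$ of $f$ with support $I_0\cup I_{1/2}$. Let $v_j\ne0$. By \eqref{eq:lift}, $S_j$ does not meet $I_0$. Suppose that it meets both $I_{1/2}$ and $I_1$, so that $\beta=\ip{\alpha^j}{\e_{I_1}}\in(0,1)$. All the monomials are nondecreasing in $t$, so $f(t^*+s\e_{I_1})\le s\|y\|^2-cs^\beta$ for some $c>0$ and all $s>0$. This is negative for small $s$, a contradiction.

Thus $f=f'+f''$, where $f'$ depends only on the variables in $I_{1/2}$, $f''$ depends only on those in $I_1$, and both are nonnegative. By the definition of $I_1$ and homogeneity, $f''(t)\ge\delta'\sum_{i\in I_1}t_i$ for some $\delta'>0$. Hence $z-z'-\delta(0,\e_{I_1})\in\PA$ for small $\delta>0$, and self-duality gives \eqref{eq:split}.

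Replacing $z$ by $e^{T_a}z$ replaces each $t_i$ in $f$ by $e^{2a_i}t_i$. So we may arrange that $t^*_i=1$ on $I_{1/2}$. Then \eqref{eq:bal} says that the gradient of $f'$ vanishes at this minimizer.
\end{proof}

Assume \eqref{eq:bal}. Join two elements of $I_{1/2}$ if they lie in a common $S_j$ with $j\in M$, and call the connected components of this graph \emph{classes}. By \eqref{eq:bal} and \eqref{eq:supp}, each class has at least two elements. For a class $C$, let $r_C$ be the vector with entries $y_i$ for $i\in C$, entries $-v_j$ for $j\in M$ with $S_j\subseteq C$, and zeros elsewhere. Put $\eta_{ij}=\sqrt{\alpha_{ij}}\,|v_j|$ for $j\in M$ and $\eta_{ij}=0$ otherwise. By \eqref{eq:bal}, we have $\|\eta_i\|=y_i$ on $I_{1/2}$, the rows of $\eta$ indexed by $C$ give a lift of $r_C$, and $\ip{r_C}{z}=0$. So $r_C\in\F$.

Finally, let $\mathcal P_0=\{(u,x)\in\PA\mid x_i=0\text{ for all } i\notin I_0\}$. By Proposition~\ref{prop:lift}, this is the cone \eqref{eq:PA} of the submatrix with rows $I_0$ and columns $\{j\mid S_j\subseteq I_0\}$, padded with zeros. It is contained in $\F$.

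\subsection{Faces, facial residual functions and error bounds}
\begin{theorem}[Optimal exponents for $\PA$]\label{thm:frf}
Let $z\in\PA\setminus\{0\}$, $\F=\PA\cap\{z\}^\perp$ and $\gamma=\gamma(z)$.
\begin{enumerate}
\item[(i)] If $z$ satisfies \eqref{eq:bal}, then $\F=\mathcal P_0+\sum_C\R_+r_C$, and the summands are mutually orthogonal.
\item[(ii)] There is $\kappa>0$ such that $\dist(q,\F)\le\kappa\|q\|^{1-\gamma}\ip{q}{z}^\gamma$ for all $q\in\PA$.
\item[(iii)] There are $c>0$ and a bounded curve $q_\epsilon\in\PA$, $0<\epsilon\le1$, with $\ip{q_\epsilon}{z}=O(\epsilon)$ and $\dist(q_\epsilon,\F)\ge c\,\epsilon^\gamma$. So the exponent in (ii) cannot be increased.
\end{enumerate}
\end{theorem}
\begin{proof}
The vector $e^{T_a}z$ exposes $e^{-T_a}\F$, so we may assume \eqref{eq:bal} throughout. Let $\F'\subseteq\F$ be the sum in (i). Its summands occupy disjoint sets of coordinates.

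(i) and (ii): Let $q=(u,x)\in\PA$ with $\|q\|\le1$, let $\xi$ be a lift of $q$, and put $\epsilon=\ip{q}{z}$. It suffices to show that $\dist(q,\F')=O(\epsilon^\gamma)$, with constants depending only on $A$ and $z$. Indeed, the case $\epsilon=0$ then gives (i), and homogeneity gives (ii).

For $j\in M$ and $i\in S_j$, put $s_{ij}=\xi_{ij}/\eta_{ij}$. These numbers are bounded. Let $\bar s_j=\sum_{i\in S_j}\alpha_{ij}s_{ij}$ and $g_j=\prod_{i\in S_j}s_{ij}^{\alpha_{ij}}$, so that $|u_j|\le g_j|v_j|$. Since $\sum_i\ip{\xi_i}{\eta_i}=\sum_{j\in M}v_j^2\bar s_j$, we have
\begin{equation}\label{eq:three}
\ip{q}{z'}=\sum_{i\in I_{1/2}}\big(x_iy_i-\ip{\xi_i}{\eta_i}\big)+\sum_{j\in M}v_j^2(\bar s_j-g_j)+\sum_{j\in M}(v_j^2g_j+u_jv_j).
\end{equation}
Every term on the right is nonnegative. By \eqref{eq:split}, each term is at most $\epsilon$, and $x_i=O(\epsilon)$ for $i\in I_1$.

For $i\in I_{1/2}$, put $\tau_i=x_i/y_i$. The first sum in \eqref{eq:three} gives
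\begin{equation}\label{eq:row}
\|\xi_i-\tau_i\eta_i\|^2\le2\tau_i\big(x_iy_i-\ip{\xi_i}{\eta_i}\big)=O(\epsilon).
\end{equation}
In particular, $s_{ij}=\tau_i+O(\sqrt\epsilon)$. For the second sum we apply the AM--GM inequality to the square roots, as in \cite{Al}:
\[
\bar s_j-g_j\ge\bar s_j-\Big(\sum_{i\in S_j}\alpha_{ij}\sqrt{s_{ij}}\Big)^2=\frac12\sum_{i,l\in S_j}\alpha_{ij}\alpha_{lj}\big(\sqrt{s_{ij}}-\sqrt{s_{lj}}\big)^2.
\]
Hence $s_{ij}-s_{lj}=O(\sqrt\epsilon)$ for $i,l\in S_j$. For each class $C$, let $\tau_C$ be one of the numbers $\tau_i$ with $i\in C$. By connectedness, $\tau_i=\tau_C+O(\sqrt\epsilon)$ for all $i\in C$, and $g_j=\tau_C+O(\sqrt\epsilon)$ for all $j\in M$ with $S_j\subseteq C$. The third sum gives $u_j=-g_jv_j+O(\epsilon)$ for $j\in M$. So, in the coordinates $M$ and $I_{1/2}$, the point $q$ differs from $\sum_C\tau_Cr_C$ by $O(\sqrt\epsilon)$. If there are such coordinates, then $M\ne\emptyset$ and $\gamma\le\frac12$.

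Now let $j\notin M$. By \eqref{eq:row} and $\xi_{ij}\le x_i$, we have $\xi_{ij}=O(\epsilon^{\theta_i})$ for every $i$. Therefore $u_j=O(\epsilon^{\ip{\alpha^j}{\theta}})$, which is $O(\epsilon^\gamma)$ unless $S_j\subseteq I_0$. The remaining coordinates of $q$ are those with $i\in I_0$ or $S_j\subseteq I_0$, and they form a point $q^0\in\mathcal P_0$ by Proposition~\ref{prop:lift}. Altogether, $\|q-q^0-\sum_C\tau_Cr_C\|=O(\epsilon^\gamma)$.

(iii): If $\gamma=1$, take $q_\epsilon=\epsilon(0,\e)$. Otherwise, choose $j$ with $\ip{\alpha^j}{\theta}=\gamma$. Then $S_j$ lies in neither $I_0$ nor $I_1$.

Suppose first that $j\notin M$. Then $v_j=0$ by Lemma~\ref{lem:normal}, and $u_j$ vanishes on $\F$ by (i). Define $q_\epsilon$ by
\[
x_i=1\ \text{ on } I_0,\qquad x_i=\sqrt{y_i^2+\epsilon}\ \text{ on } I_{1/2},\qquad x_i=\epsilon\ \text{ on } I_1,
\]
together with $u_k=-v_k$ for $k\in M$, $u_j=\epsilon^\gamma$, and $u_k=0$ otherwise. Replacing column $j$ of $\eta$ by $(\epsilon^{\theta_i})_i$ gives a lift of $q_\epsilon$. We have $\ip{q_\epsilon}{z}=O(\epsilon)$ by \eqref{eq:bal}, and $\dist(q_\epsilon,\F)\ge\epsilon^\gamma$.

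Suppose next that $j\in M$, so that $\gamma=\frac12$. Choose distinct $i,l\in S_j$, let $C$ be their class, and put $q_\epsilon=\exp(\sqrt\epsilon\,T_{\e_i})r_C$. The smooth function $s\mapsto\ip{\exp(sT_{\e_i})r_C}{z}$ is nonnegative on $\R$ and vanishes at $0$, so $\ip{q_\epsilon}{z}=O(\epsilon)$. The linear form $x_i/y_i-x_l/y_l$ vanishes on $\F$, and its value at $q_\epsilon$ is $e^{\sqrt\epsilon}-1\ge\sqrt\epsilon$.
\end{proof}

\begin{remark}[One-step facial residual functions]
Suppose that $\dist(q,\PA)\le\epsilon$ and $\ip{q}{z}\le\epsilon$. Applying (ii) to the projection of $q$ onto $\PA$ gives
\[
\dist(q,\F)\le\epsilon+\kappa(1+\|z\|)^\gamma\|q\|^{1-\gamma}\epsilon^\gamma .
\]
The right side is a one-step facial residual function in the sense of \cite{LLP}, and its exponent is optimal by (iii). For boundary points $z$ of the cone \eqref{eq:gpc}, formula \eqref{eq:gamma} gives $\frac12$ if $v\ne0$ and $\sum_{y_i>0}\alpha_i$ if $v=0$. These are the two cases found in \cite{LLLP}. With several weights, the two cases interact. For the cone \eqref{eq:five}, the vector with $v=(\sqrt2,0)$ and $y=(1,1,0)$ has $\theta=(\frac12,\frac12,0)$ and $\gamma=\frac14$.
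\end{remark}

The generalized power cones \cite{LLLP} and the homogeneous cones \cite{GIL} are known to be projectionally exposed. For symmetric cones the projections can be chosen orthogonal \cite[Proposition~33]{Lo}. The cones $\PA$ have this stronger property.

\begin{corollary}[The faces of $\PA$]\label{cor:faces}
Every nonzero proper face $\F$ of $\PA$ is isometric to some $\mathcal P_{A'}$, where $A'$ satisfies \eqref{eq:supp} and has fewer than $n$ rows. In particular, $\F$ is self-dual in its span, and the orthogonal projection onto $\Span\F$ maps $\PA$ onto $\F$.
\end{corollary}
\begin{proof}
Let $\F$ be exposed. The maps $e^{T_a}$ are diagonal and preserve $\mathcal P_0$. So, by Theorem~\ref{thm:frf}(i), $\F$ is the orthogonal sum of $\mathcal P_0$ and one ray for each class, whether or not \eqref{eq:bal} holds. Each ray corresponds to a zero row of $A'$. The number of rows drops because $y\ne0$ and each class has at least two elements. Every proper face is a face of a proper exposed face, so the first assertion follows by induction on $n$. The projection of a point of $\PA$ onto $\Span\F$ has nonnegative inner product with all of $\F$, and hence lies in $\F$.
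\end{proof}

Now let $\V$ be an affine subspace that meets $\PA$, and perform facial reduction starting from $\F_0=\PA$. If $\F_{k-1}$ is not polyhedral and $\V\cap\ri\F_{k-1}=\emptyset$, proper separation \cite[Theorem~20.2]{Ro} gives a vector $z_k\in\F_{k-1}^*$ that is orthogonal to all points of $\V$ but not to $\F_{k-1}$. Put $\F_k=\F_{k-1}\cap\{z_k\}^\perp$. Let $\gamma_k$ be the exponent \eqref{eq:gamma} for the cone $\F_{k-1}$ and the projection of $z_k$ onto its span. Let $d$ be the number of steps.

\begin{corollary}[Error bounds for $\PA$]\label{cor:eb}
We have $d\le n-1$. For every bounded set $\mathcal B$ there is $\kappa>0$ such that
\[
\dist(q,\V\cap\PA)\le\kappa\max\{\dist(q,\V),\dist(q,\PA)\}^{\gamma_1\cdots\gamma_d}\qquad\text{for all } q\in\mathcal B.
\]
\end{corollary}
\begin{proof}
Each step lowers the number of rows, and under \eqref{eq:supp} a cone with one row is a ray. So $d\le n-1$. Let $\epsilon$ be the maximum above. Suppose that $\dist(q,\F_{k-1})=O(\epsilon^{\gamma_1\cdots\gamma_{k-1}})$, and let $p$ be the projection of $q$ onto $\F_{k-1}$. Since $\ip{q}{z_k}=O(\epsilon)$, we have $\ip{p}{z_k}=O(\epsilon^{\gamma_1\cdots\gamma_{k-1}})$. Theorem~\ref{thm:frf}(ii) then gives $\dist(q,\F_k)=O(\epsilon^{\gamma_1\cdots\gamma_k})$. At the end, $\F_d$ is polyhedral or its relative interior meets $\V$. In both cases $\F_d$ and $\V$ satisfy a Lipschitzian error bound on bounded sets \cite[Corollary~3]{BBL}, and $\V\cap\F_d=\V\cap\PA$.
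\end{proof}

\begin{remark}[Optimality in Corollary~\ref{cor:eb}]
We do not claim that the product is optimal for every $\V$, but it can be attained with $d=n-1$ and any factors $\beta_1,\dots,\beta_{n-1}\in(0,1)$. Take $\alpha^j=\beta_j\e_j+(1-\beta_j)\e_n$ for $j<n$. Define $\V$ by $x_1=0$, $x_n=1$ and $x_{j+1}=u_j$ for $j\le n-2$. Then $\V\cap\PA=\{(0,\e_n)\}$, and the forms $x_1,\ x_2-u_1,\ \dots,\ x_{n-1}-u_{n-2}$ give $\gamma_k=\beta_k$. Consider the point with $x_1=\epsilon$ and $u_j=x_j^{\beta_j}/\sqrt n$ that satisfies the other equations of $\V$. It has the lift $\xi_{jj}=x_j$, $\xi_{nj}=1/\sqrt n$, and its distance to $\V$ is $\epsilon$. Its coordinate $u_{n-1}$ is a fixed positive multiple of $\epsilon^{\beta_1\cdots\beta_{n-1}}$.
\end{remark}

\section{Application: automorphisms, irreducibility, homogeneity and perfectness of $\PA$}\label{sec:app}
The number $\dim\Aut(\K)$ is the Lyapunov rank of $\K$. It counts the independent bilinear equations satisfied by all complementary pairs \cite{GT}, and $\K$ is \emph{perfect} exactly when it is at least $\dim\K$ \cite{OG}. In \cite{LLLP} the automorphisms of \eqref{eq:gpc} are found by comparing the exponents of its faces. Here we work in the Lie algebra, and we use the uniqueness in Theorem~\ref{thm:main} to find the automorphisms that are not visible in \eqref{eq:PA}.

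\subsection{Automorphisms of $\PA$}
We keep assumption \eqref{eq:supp}. Call column $j$ \emph{exceptional} if $\alpha^j=\frac12(\e_i+\e_l)$ and rows $i$ and $l$ of $A$ are equal. Let $m_{\rm ex}$ be the number of exceptional columns, counted with repetition, and let $m_1,\dots,m_k$ be the multiplicities of the distinct columns of $A$.

\begin{theorem}[Automorphisms of $\PA$]\label{thm:aut}\leavevmode
\begin{enumerate}
\item[(i)] $\displaystyle\dim\Aut(\PA)=n+\sum_{h=1}^k\frac{m_h(m_h-1)}2+2m_{\rm ex}$.
\item[(ii)] If $m_{\rm ex}=0$, then $\Aut(\PA)$ consists of the maps $e^{T_a}(B\oplus\Pi)$, where $a\in\R^n$, $\Pi$ is a permutation matrix, and $B$ is an orthogonal matrix with $B\phi(b)B^\top=\phi(\Pi b)$ for all $b\in\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $\g=\Lie\Aut(\PA)$, and let $b_j$ and $c_i$ be the basis vectors of the coordinates $u_j$ and $x_i$. The algebra $\g$ is closed under adjoints and under conjugation by the sign change $\sigma_j$ of each $u_j$. Conjugating first by $\sigma$ and then by the $\sigma_j$, we obtain
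\[
\g=\g_0\oplus\g_1\oplus\dots\oplus\g_m .
\]
Here $\g_0$ consists of the elements that commute with $\sigma$, and $\g_j$ consists of the elements in the span of the matrices $b_jc_i^\top$ and $c_ib_j^\top$, $1\le i\le n$.

An element of $\g_0$ restricts to an element of $\Lie\Aut(\R^n_+)$, which is a diagonal matrix. By Lemma~\ref{lem:basic}(ii), the symmetric elements of $\g_0$ are therefore the $T_a$. A skew-symmetric element has the form $Z\oplus0$. Its commutator with $T_a$ is symmetric and annihilates $(0,\e)$, so it is zero. This means that $Z_{jj'}=0$ unless $\alpha^j=\alpha^{j'}$. Conversely, every such skew-symmetric $Z$ generates rotations that preserve \eqref{eq:PA}. Hence $\dim\g_0=n+\sum_hm_h(m_h-1)/2$.

Suppose that $\g_j\ne0$. This space is spanned by joint eigenvectors of the maps $[T_a,\cdot\,]$. The matrices $b_jc_i^\top$ and $c_lb_j^\top$ have the eigenvalues $\ip{\alpha^j-\e_i}{a}$ and $\ip{\e_l-\alpha^j}{a}$. Neither matrix lies in $\g$. Indeed, the first would move $c_i$ along the whole line $c_i+\R b_j$, and the second is the adjoint of a matrix of the first kind. So two of these $2n$ linear forms in $a$ coincide, which means that $\alpha^j=\frac12(\e_i+\e_l)$, with $i\ne l$ by \eqref{eq:supp}. It also follows that $\g_j$ has a basis $N,N^\top$, where
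\[
N=\rho\,b_jc_i^\top+\omega\,c_lb_j^\top,\qquad\rho\omega\ne0 .
\]
The commutator
\[
[N,N^\top]=(\rho^2-\omega^2)b_jb_j^\top-\rho^2c_ic_i^\top+\omega^2c_lc_l^\top
\]
is a symmetric element of $\g_0$, so it equals $T_a$ with $a=\omega^2\e_l-\rho^2\e_i$. The diagonal entry at $b_j$ gives $\rho^2=\omega^2$. The entries at the other $b_{j'}$ then give $\alpha_{ij'}=\alpha_{lj'}$. Thus column $j$ is exceptional.

Conversely, let column $j$ be exceptional. Identify $(x_i,x_l,u_j)$ isometrically with the symmetric matrix
\[
X=\begin{pmatrix}x_i&u_j/\sqrt2\\ u_j/\sqrt2&x_l\end{pmatrix}.
\]
Let $\J'$ be the product of the algebra of these matrices with $\R^{n-2}$, and define
\[
\phi'\big(X,(a_p)_{p\ne i,l}\big)=\Diag\Big(\alpha_{ij'}\tr X+\sum_{p\ne i,l}\alpha_{pj'}a_p\Big)_{j'\ne j}.
\]
This is a weight map: (W1) holds because rows $i$ and $l$ are equal, and both sides of (W2) vanish. Write $T'$ for the associated maps. For diagonal $X$ they are the maps $T_a$, so $\K_{\phi'}$ is invariant under all $e^{T_a}$. The sign change $\sigma_j$ is an orthogonal automorphism of the algebra $\J'$ that leaves $\phi'$ unchanged, so it preserves $\K_{\phi'}$. Hence so does $\sigma$, which is the product of $\sigma_j$ and the reflection of $\K_{\phi'}$. The unit of $\J'$ is $(0,\e)$, so the uniqueness in Theorem~\ref{thm:main}(i) gives $\K_{\phi'}=\PA$. Now $T'_{b_j}$ is a nonzero element of $\g_j$. This proves (i).

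(ii): Here $\g=\g_0$ consists of the sums $T_a+(Z\oplus0)$, whose two terms commute. So the $T_a$ are exactly the elements of $\g$ with real spectrum, and every $G\in\Aut(\PA)$ normalizes the space that they form. Thus $G$ permutes their joint eigenspaces, and it acts linearly on the weights $\e_i$ and $\alpha^j$. In particular, it permutes the vertices $\e_i$ of their convex hull. By \eqref{eq:supp}, the eigenspace of $\e_i$ is $\R c_i$. Hence $G=e^{T_a}(B\oplus\Pi)$ for some $a$, some permutation matrix $\Pi$ and some invertible $B$. The automorphism $B^\top B\oplus I$ fixes $(0,\e)$, so $B$ is orthogonal by Lemma~\ref{lem:basic}(ii). Conjugating $T_b$ by $B\oplus\Pi$ must give $T_{\Pi b}$, which is the stated relation. Conversely, that relation shows that $B\oplus\Pi$ permutes the inequalities in \eqref{eq:Kphi}.
\end{proof}

For $k=1$, part (i) contains both dimension formulas of \cite{LLLP}. It gives $n+m(m-1)/2$ in general, and $(m^2+3m+4)/2$ for $\alpha=(\frac12,\frac12)$, where all columns are exceptional.

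\subsection{Irreducibility, homogeneity and perfectness}
Call $A$ \emph{connected} if there is no nonempty proper subset $I$ of $\{1,\dots,n\}$ such that each $S_j$ lies in $I$ or in its complement.

\begin{corollary}\label{cor:final}
Under assumption \eqref{eq:supp}, the cone $\PA$ is
\begin{enumerate}
\item[(i)] irreducible if and only if $A$ is connected;
\item[(ii)] homogeneous if and only if every column is exceptional, in which case it is a direct sum of second-order cones and rays;
\item[(iii)] perfect if and only if $\sum_{h=1}^km_h(m_h-3)+4m_{\rm ex}\ge0$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the description of $\g$ from the previous proof.

(i): If $A$ is not connected, then $\PA$ splits by Proposition~\ref{prop:lift}. Conversely, let $\PA=\K_1\oplus\K_2$ with nonzero summands. The projection $Q$ onto $\Span\K_1$ along $\Span\K_2$ lies in $\g$. By \eqref{eq:lift} and \eqref{eq:supp}, each $c_i$ spans an extreme ray, so it lies in $\K_1$ or in $\K_2$. Let $I=\{i\mid c_i\in\K_1\}$. The element $Q-T_{\e_I}$ of $\g$ annihilates every $c_i$, so it has the form $Z\oplus0$. As $Q$ has real spectrum, $Z=0$. Thus $Q=T_{\e_I}$, the set $I$ is nonempty and proper, and each eigenvalue $\ip{\alpha^j}{\e_I}$ is $0$ or $1$. So $A$ is not connected.

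(ii): The tangent space $\g(0,\e)$ to the orbit of $(0,\e)$ has dimension $n+m_{\rm ex}$. So homogeneity forces $m_{\rm ex}=m$. If all columns are exceptional, then any two of the sets $S_j$ are equal or disjoint. The cone then splits into rays and cones \eqref{eq:gpc} with $\alpha=(\frac12,\frac12)$.

(iii): Compare Theorem~\ref{thm:aut}(i) with $\dim\PA=n+\sum_hm_h$.
\end{proof}

For example, let $A$ be connected, with $k\ge1$ distinct columns, none exceptional and each repeated at least three times. Then $\PA$ is self-dual, irreducible, nonhomogeneous and perfect, and the case $k=1$ is the family identified in \cite{LLLP}. The orbits of $\Aut(\PA)$ have codimension at least $k$, which can be arbitrarily large, and $\PA$ is still determined by this group.

\end{document}
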